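# An absorbing termination of the Lanczos recursion with the optimal convergence exponent in random media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transfer function $B^T(A+sI)^{-1}B$, where $A$ is the diffusion operator on $\mathbb Z^d$, $d\ge2$, or the quasi-static Maxwell operator on the infinite Yee grid. The coefficients are independent, identically distributed and bounded above and away from zero. The sources are finitely supported, and are magnetic dipoles in the Maxwell case. We construct a passive termination of $m$ block Lanczos steps whose error is $O(m^{-q-d/2+\varepsilon})$ in every stochastic moment, uniformly for $\Re s\ge0$, with a logarithmic weight if $d=2$. Here $q=d-2$ for general sources and $q=d$ for dipoles.

For a single source satisfying a nondegeneracy condition we prove three more facts. The convergence exponent of Gauß quadrature is at most $q$. No rule that sees only the explored part of a nonconstant medium has an exponent above $q+d/2$. Finally, almost surely for large $m$, the termination reduces the actual Gauß error by the factor $m^{-d/2+\varepsilon}$ when $\Re s\ge0$ and $m^{-2}\le|s|\le m^{-2+\kappa}$, where $\kappa=\varepsilon/(50d)$. No continuity of the spectrum is assumed.

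## 1 Introduction

### 1.1 Problem statement

Our goal is to compute the multi-input multi-output transfer function

$$\mathcal F(s)=b^T(Z+s\sigma)^{-1}b=B^T(A+sI)^{-1}B,\qquad A=\sigma^{-1/2}Z\sigma^{-1/2},\quad B=\sigma^{-1/2}b,$$

from the block Krylov subspace $\mathcal K_m(A,B)$. The source $b$ has $p$ real, deterministic, finitely supported columns. We treat two media that are heterogeneous out to infinity.

- **(D) Diffusion.** Fields live on the vertices of $\mathbb Z^d$, $d\ge2$, and $Z=\nabla^Ta\nabla$. The edge coefficients $a$ and the vertex coefficients $\sigma$ are two independent i.i.d. families.
- **(M) Quasi-static Maxwell equations.** Fields live on the edges of $\mathbb Z^3$, $Z=\operatorname{curl}^T\operatorname{curl}$, and the edge conductivities $\sigma$ are i.i.d. The source is $b=\operatorname{curl}^Tg$ with $g$ finitely supported.

All coefficients lie in $[\lambda,\lambda^{-1}]$ for an arbitrary fixed $\lambda\in(0,1)$, so $0\le A\le\Lambda:=4d/\lambda^2$. We put $\nu=1$ in (M), and also in (D) if every column of $b$ sums to zero. Otherwise $\nu=0$. Let

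$$q=d-2+2\nu,\qquad \gamma=q+d/2 .$$

Druskin and Zimmerling [1] view the error of Gauß quadrature as a reflection from the end of the Lanczos recursion. They suppress it with a Kreĭn–Nudelman damper, and in experiments with diffusion and Maxwell operators this outperforms the Gauß/Gauß–Radau average of [2]. Their explanation rests on analytic continuation of the spectral density, and the sequel [3] also presumes a continuous spectrum. The bounds for terminators in [4] depend on the asymptotics of the Lanczos coefficients. Such information is not available for general media of type (D) or (M).

We show that a suitable absorbing termination nevertheless improves the convergence exponent by $d/2$, and that no rule can do better in a nonconstant medium. The table lists the exponents of the frequency-uniform error in three standard cases, up to an arbitrarily small loss.

| Problem | Gauß quadrature (at most) | New termination |
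|---|---|---|
| 2D diffusion, point source | $0$ | $1$ |
| 3D diffusion, point source | $1$ | $5/2$ |
| 3D Maxwell, magnetic dipole | $3$ | $9/2$ |

The closest earlier results concern artificial boundary conditions for the static elliptic equation with a neutral source. Lu and Otto [5] identified the central-limit gain $d/2$, proved a lower bound for a particular ensemble, and nearly attained it for $d=2$. Lu, Otto and Wang [6] treated $d=3$, and Clozeau and Wang [7] treated systems for $d=2,3$. These algorithms read the coefficient field and solve corrector problems. Ours uses only the Lanczos coefficients, $d$ and $\Lambda$, and returns one passive model for all frequencies. For a single nondegenerate source, it keeps its gain at shifts where the Gauß error is already smaller than every power of $m$.

Several ingredients have precedents. Extrapolation in a mass parameter was used for homogenized coefficients by Gloria and Mourrat [8]. Adding an averaging term to localize a resolvent comes from the block-spin method [9]. Replacing a coarse-grained operator by its mean, at a central-limit cost, appears in [10]. The only result we take from homogenization theory is the Green function estimate of Marahrens and Otto [11].

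Section 2 defines the termination and states the results. Section 3 derives an expansion of $\mathcal F$ at $s=0$ and the uniform bound. Section 4 proves the lower bounds, and Section 5 compares the error with that of Gauß quadrature. Three lemmas are proved in the appendices.

### 1.2 Notation

Edges, faces and cells are indexed by vertices, so every field is a vector-valued function on $\mathbb Z^d$. For lattice points $|x|$ is the maximum norm, and $Q_L=\{|x|\le L\}$. For random variables $\|X\|_n=(\mathbb E|X|^n)^{1/n}$, with $2\le n<\infty$.

Constants $c,C>0$ are deterministic. They may depend on $d$, $b$, the law of the medium and fixed parameters such as $\varepsilon$ and $n$. Given a length $L\ge2$, we write $X\prec Y$ if $\|X\|_n\le C_{n,\eta}L^\eta Y$ for all $n$ and all $\eta>0$. We set $w(s)=1$ if $d\ge3$ and $w(s)=1+\log_+(1/|s|)$ if $d=2$. Arithmetic is exact.

## 2 Block Gaußian quadrature and its absorbing termination

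Write $\mathcal F(s)=\int(x+s)^{-1}d\mu(x)$, where $\mu$ is the matrix spectral measure of $(A,B)$. After $m$ block Lanczos steps, with deflation if needed, the moments of $\mu$ of orders $0,\dots,2m-1$ are known. Let $\mathcal M_m$ be the set of positive semidefinite matrix measures on $[0,\Lambda]$ with these moments. The block Gauß quadrature $\mathcal F_m$ is the Stieltjes transform of one of them.

The transform $\mathcal F'$ of any member of $\mathcal M_m$ satisfies

$$|\mathcal F(s)-\mathcal F'(s)|\le Ct^{-1}e^{-cm\sqrt t}\qquad(\Re s\ge0,\ |s|\ge t,\ m^{-2}\le t\le1).\tag{1}$$

Indeed, let $r$ be the Chebyshev polynomial of degree $2m$ for $[0,\Lambda]$, normalized by $r(-s)=1$. Both measures give the polynomial $(1-r(x))/(x+s)$ the same integral, and $|r|\le Ce^{-cm\sqrt t}$ on $[0,\Lambda]$.

To treat smaller shifts, let $V_J$ be the span, with $p\times p$ matrix coefficients, of

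$$s^{j/2}\ \ (0\le j<2J),\qquad s^j\log s\ \ (1\le j<J),\qquad\text{and also }\log s\text{ if }d=2 .$$

This space is invariant under dilations of $s$. Fix $0<\varepsilon\le1/2$ and put

$$\kappa=\frac{\varepsilon}{50d},\qquad J=\lceil2d/\kappa\rceil,\qquad t_m=m^{-2+2\kappa},$$

$$\Sigma_m=\{0<|s|\le t_m,\ |\arg s|\le\pi-m^{-4\kappa}\}.$$

**Algorithm 1 (absorbing termination).**

1. Perform $m$ block Lanczos steps.
2. Let $\mathcal V_m\in V_J$ be the least-squares fit to $\mathcal F_m$ on $[t_m,2t_m]$.
3. Among the transforms of measures in $\mathcal M_m$, choose $\widehat{\mathcal F}_m$ to minimize $\sup_{\Sigma_m}|\widehat{\mathcal F}_m-\mathcal V_m|/w$.

Step 3 is a convex problem. It has a solution because $\mathcal M_m$ is weakly compact and the objective is lower semicontinuous. Our results hold for every minimizer.

The output is a Stieltjes function, hence passive, and it is a termination in the sense of [1]. Suppose that $B$ is orthonormalized and no deflation occurs. Let $T_m$ be the Lanczos matrix and $E_k$ the $k$-th block unit vector. The Lanczos recursion of the chosen measure also begins with $T_m$, so a Schur complement gives

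$$\widehat{\mathcal F}_m(s)=E_1^T\big(T_m+sI-E_m\,\mathcal C(s)\,E_m^T\big)^{-1}E_1$$

with a matrix Stieltjes function $\mathcal C$. Only the last diagonal block is changed.

**Theorem 1 (uniform bound).** *In models (D) and (M), for any $p$, there are random variables $Y_m$ such that for all large $m$ and every $n$,*

$$|\mathcal F(s)-\widehat{\mathcal F}_m(s)|\le w(s)\,Y_m\quad(\Re s\ge0,\ s\ne0),\qquad \|Y_m\|_n\le C_n\,m^{-\gamma+\varepsilon}.$$

The other two theorems require a nondegenerate single source.

**Condition (N).** We have $p=1$, and one of the following holds:

- model (D) with $\sum_xb(x)\ne0$;
- model (D) with constant $a$, $\sum_xb(x)=0$ and $\sum_x x\,b(x)\ne0$;
- model (M) with $\sum_xg(x)\ne0$ in $\mathbb R^3$.

**Theorem 2 (lower bounds).** *Assume (N) and let $s_*=m^{-2-\kappa}$.*

1. *Almost surely, $\mathcal F(s_*)-\mathcal F_m(s_*)\ge c\,m^{-q-\kappa}$ for all large $m$.*
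2. *Suppose that $a$ or $\sigma$ has positive variance. For large $m$, every measurable function $\Phi$ of the coefficients in $Q_{2m}$ satisfies $\|\mathcal F(s_*)-\Phi\|_2\ge c\,m^{-\gamma-\kappa}$.*

For large $m$, the first $m$ Lanczos steps depend only on the coefficients in $Q_{2m}$. Part 2 therefore applies to every termination, even one that knows the law of the medium. Since $\varepsilon$ is arbitrary, $\gamma$ is the optimal exponent.

**Theorem 3 (reflection bound).** *Assume (N). Almost surely, for all large $m$,*

$$|\mathcal F(s)-\widehat{\mathcal F}_m(s)|\le m^{-d/2+\varepsilon}\,|\mathcal F(s)-\mathcal F_m(s)|\qquad(\Re s\ge0,\ \ m^{-2}\le|s|\le m^{-2+\kappa}).$$

At the upper end of this range, (1) bounds the Gauß error by $Ce^{-cm^{\kappa/2}}$. The gain thus persists into the regime of linear convergence.

## 3 Threshold expansion of the transfer function

### 3.1 A common elliptic form

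We write both models in terms of $K=\mathcal D^T\tilde a\,\mathcal D$, with the following data.

| | $\mathcal D$ | $\tilde a$ | $\tilde\sigma$ | $\tilde b$ | $\tilde\nu$ |
|---|---|---|---|---|---|
| (D) | $\nabla$ | $a$ | $\sigma$ | $b$ | $\nu$ |
| (M) | $(\operatorname{curl}^T,\operatorname{div})$ | $\operatorname{diag}(\sigma^{-1},1)$ | $1$ | $g$ | $0$ |

In (M), $K$ acts on face fields and div maps faces to cells. In both cases $\mathcal D^T\mathcal D=-\Delta$ componentwise. Put

$$\mathcal G(s)=\tilde b^T(K+s\tilde\sigma)^{-1}\tilde b,\qquad\tilde\gamma=3d/2-2+2\tilde\nu .$$

In (D) we have $\mathcal F=\mathcal G$. In (M), the identities $\operatorname{div}\operatorname{curl}=0$ and $\operatorname{div}\operatorname{div}^T=-\Delta$ give $\operatorname{curl}^TK=Z\sigma^{-1}\operatorname{curl}^T$ and $\operatorname{div}K=-\Delta\operatorname{div}$. Hence

$$\sigma(Z+s\sigma)^{-1}b=\operatorname{curl}^T(K+s)^{-1}g,\tag{2}$$

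$$\mathcal F(s)=g^Tg-s\,\mathcal G(s)-(\operatorname{div}g)^T(-\Delta+s)^{-1}\operatorname{div}g .\tag{3}$$

We use the following regularity estimate, proved in Appendix A.

**Lemma 1.** *Let $u$ be a random field, $U=|u|+L|\mathcal Du|$, and $M>0$ deterministic. Suppose that on $Q=x+Q_{4dL}$,*

$$|Ku|\le CL^{-2}(|u|+M),\qquad\|U\|_{\ell^2(Q)}\le CL^{d/2}M .$$

*Then $U(x)\prec M$.*

### 3.2 Coarse graining

Let $L\ge2$ be an integer, and let $Su(x)$ be the average of $u$ over $x+Q_L$. Put $z=L^2s$ and

$$H=(K+s\tilde\sigma+L^{-2}S^2)^{-1},\qquad W=L^{-2}SHS,\qquad\overline W=\mathbb EW,\qquad\psi=SH\tilde b .$$

By stationarity, $\overline W$ is a convolution. The next lemma, also proved in Appendix A, shows that $W$ deviates from it by the relative amount $L^{-d/2}$.

**Lemma 2.** *There is $c_0>0$ such that $H$ is analytic for $|z|\le c_0$, with $\|H\|\le CL^2$. In this disc, for every realization,*

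$$|W(x,y)|\le CL^{-d}e^{-c|x-y|/L},\qquad|\psi(x)|\le CL^{2-d/2}e^{-c|x|/L}.\tag{4}$$

*Moreover,*

$$|(W-\overline W)(x,y)|\prec L^{-3d/2}e^{-c|x-y|/L},\qquad|\psi(x)|\prec L^{2-d-\tilde\nu}e^{-c|x|/L}.\tag{5}$$

For $s\notin(-\infty,0]$ in this disc, the resolvent identity gives

$$\mathcal G=\tilde b^TH\tilde b+L^{-2}\psi^T(I-W)^{-1}\psi,\qquad(I-W)^{-1}=I+L^{-2}S(K+s\tilde\sigma)^{-1}S.\tag{6}$$

Define $\mathcal G^\flat$ by replacing $W$ with $\overline W$ in the first formula. The quantities $H$ and $\psi$ remain random. The singularity of $\mathcal G^\flat$ at zero can be computed by Fourier transformation, which is done in Appendix B.

**Lemma 3.** *There is $c_1>0$ with the following property. Let $0<\alpha\le1$ and $k\ge2$. On the set $\mathcal S_\alpha=\{0<|z|\le c_1\alpha^2,\ |\arg z|\le\pi-\alpha\}$,*

$$\|(I-\overline W)^{-1}\|\le\frac C{\alpha|z|},\qquad|\mathcal G^\flat-\mathcal V|\le C\alpha^{-2}L^{d+2}\Big(\frac{C|z|}{\alpha^2}\Big)^{k-1}$$

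*for some random $\mathcal V\in V_k$.*

We claim that on $\mathcal S_\alpha$,

$$|\mathcal G-\mathcal G^\flat|\prec(\alpha|z|)^{-2}L^{-\tilde\gamma}.\tag{7}$$

To see this, write

$$\mathcal G-\mathcal G^\flat=L^{-2}\psi^T(I-W)^{-1}(W-\overline W)y,\qquad y=(I-\overline W)^{-1}\psi .$$

The numerical range of $K+s\tilde\sigma$ has distance at least $c\alpha|s|$ from zero. So (6) gives $\|(I-W)^{-1}\|\le C/(\alpha|z|)$. By (5), $\|\psi\|_{\ell^2}\prec L^{2-d/2-\tilde\nu}$.

Next, $y=\psi+\mathsf k*\psi$, where $\mathsf k$ is the deterministic kernel of $\overline W(I-\overline W)^{-1}$. Plancherel's identity, (4) and Lemma 3 give $\|\mathsf k\|_{\ell^2}\le CL^{-d/2}/(\alpha|z|)$. By Young's inequality and (5),

$$\Big(\sum_x\|y(x)\|_{2n}^2\Big)^{1/2}\le C_{n,\eta}(\alpha|z|)^{-1}L^{2-d/2-\tilde\nu+\eta}.$$

Hölder's inequality in probability, followed by Young's inequality and (5), yields

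$$\|(W-\overline W)y\|_{\ell^2}\prec(\alpha|z|)^{-1}L^{2-d-\tilde\nu}.$$

Multiplying these bounds proves (7).

**Proposition 1.** *Let $\Omega_t=\{t/4\le|s|\le2t,\ |\arg s|\le\pi-t^{3\kappa}\}$. For all small $t$ there is a random $\mathcal V^t\in V_J$ with*

$$\Big\|\sup_{\Omega_t}|\mathcal F-\mathcal V^t|\Big\|_n\le C_n\,t^{\gamma/2-21d\kappa}.$$

*Proof.* Take $\alpha=t^{3\kappa}/2$, $L=\lfloor t^{-1/2+4\kappa}\rfloor$ and $k=J-1$. On the discs of radius $c\alpha t$ centered in $\Omega_t$, we have $z\in\mathcal S_\alpha$ and $|z|\asymp t^{8\kappa}$.

The function $\mathcal G-\mathcal G^\flat$ is holomorphic there. Its supremum over $\Omega_t$ is therefore at most $C(\alpha t)^{-2}$ times the integral of its modulus over the union of these discs. By (7),

$$\sup_{\Omega_t}|\mathcal G-\mathcal G^\flat|\prec\alpha^{-4}t^{-16\kappa}L^{-\tilde\gamma}\le Ct^{\tilde\gamma/2-(28+4\tilde\gamma)\kappa}.$$

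Here $28+4\tilde\gamma<21d$. The error in Lemma 3 is at most $Ct^{2\kappa(J-2)-6\kappa-1-d/2}\le Ct^{\tilde\gamma/2}$. This proves the assertion for $\mathcal G$, with $\tilde\gamma$ and $V_{J-1}$, and settles model (D).

In (M) we use (3). There $\tilde\gamma=5/2$, and multiplication by $s$ maps $V_{J-1}$ into $V_J$ and raises $\tilde\gamma$ to $9/2=\gamma$. The last term of (3) is an instance of (D) with $d=3$ and $\nu=1$, for which the exponent is also $9/2$. ∎

### 3.3 Proof of Theorem 1

By dilation invariance and equivalence of norms, every $\mathcal V\in V_J$ satisfies

$$|\mathcal V(s)|\le Cw(s)\Big(\frac1t\int_t^{2t}|\mathcal V|^2\Big)^{1/2}\qquad(0<|s|\le2t\le2,\ |\arg s|<\pi).\tag{8}$$

Put $\tau_i=4^{-i}t_m$ and $\delta_i=\sup_{\Omega_{\tau_i}}|\mathcal F-\mathcal V^{\tau_i}|$. Each $s\in\Sigma_m$ lies in some $\Omega_{\tau_j}$, and

$$\mathcal F-\mathcal V_m=(\mathcal F-\mathcal V^{\tau_j})+\sum_{i=1}^j(\mathcal V^{\tau_i}-\mathcal V^{\tau_{i-1}})+(\mathcal V^{\tau_0}-\mathcal V_m).$$

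The $i$-th summand is at most $\delta_i+\delta_{i-1}$ on $[\tau_i,2\tau_i]\subset\Omega_{\tau_i}\cap\Omega_{\tau_{i-1}}$. The last term is the least-squares projection of $\mathcal V^{\tau_0}-\mathcal F_m$, which we bound using (1).

Now apply (8) and sum the bounds of Proposition 1. They form a geometric series, because $\gamma/2>21d\kappa$. We obtain

$$X_m:=\sup_{\Sigma_m}|\mathcal F-\mathcal V_m|/w,\qquad\|X_m\|_n\le Cm^{-\gamma+44d\kappa}.\tag{9}$$

The true measure competes in step 3 of the algorithm. Hence

$$|\mathcal F-\widehat{\mathcal F}_m|\le2wX_m\quad\text{on }\Sigma_m.\tag{10}$$

For $\Re s\ge0$ and $|s|\ge t_m$, the claim follows from (1). ∎

**Remark.** If passivity is not required, step 3 can be omitted in Theorem 1. The same bound holds for the explicit rule that uses $\mathcal V_m$ for $|s|\le t_m$ and $\mathcal F_m$ elsewhere.

## 4 Lower bounds

We prove Theorem 2. Put $s=s_*$, $u=(Z+s\sigma)^{-1}b$ and $\mathcal A=Q_{5m}\setminus Q_{2m}$.

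If $a$ is random, let $\omega_i$ run over the coefficients $a$ in $\mathcal A$, and put $e_i=|\nabla u(i)|^2$. Otherwise, and in model (M), let $\omega_i$ run over the coefficients $\sigma$ in $\mathcal A$, and put $e_i=s\,u(i)^2$. In either case $\partial\mathcal F(s)/\partial\omega_i=-e_i$.

**Energy outside the explored region.** We first show that

$$\Xi:=\sum_ie_i\ge c\,m^{-q-\kappa}\quad\text{with probability at least }1-Cm^{-2}.\tag{11}$$

By (N) there is a deterministic field $h$, polynomial of degree $\nu$ in $x$, with $Zh=0$ and $b^Th=1$. Let $\chi(x)=\chi_0(x/m)$ be a smooth cutoff that equals $1$ on $Q_{3m}$ and vanishes outside $Q_{4m}$. Then

$$1=u^TZ(\chi h)+s\,u^T\sigma\chi h.\tag{12}$$

The last term equals $s\,\tilde b^Ty$ with $y=(K+s\tilde\sigma)^{-1}f$. Here $f=\sigma\chi h$ in (D), and $f=\operatorname{curl}(\chi h)$ in (M), by (2). In both cases $|f|\le Cm^{\tilde\nu}$.

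For $Q=Q_{5dm}$, splitting frequencies at $1/m$ gives

$$\|1_Q(K+s\tilde\sigma)^{-1}1_Q\|\le\lambda^{-1}\|1_Q(-\Delta+s)^{-1}1_Q\|\le Cm^2\log m .$$

Also $\|\mathcal Dy\|_{\ell^2}^2\le Cf^Ty$. So Lemma 1 applies near the origin with $L=m$ and $M=m^{2+\tilde\nu}\log m$. If $\tilde\nu=1$, then $\tilde b$ is $\mathcal D^T$ of a finitely supported field. Thus in all cases $|s\,\tilde b^Ty|\prec m^{-\kappa}$.

By Markov's inequality, the first term of (12) is at least $1/2$ with probability at least $1-Cm^{-2}$. If $a$ is random, $h$ is constant and this term is at most $Cm^{d/2-1}\Xi^{1/2}$. Otherwise $Z(\chi h)$ is supported in $\mathcal A$ and is $O(m^{\nu-2})$, so the term is at most $Cm^{d/2+\nu-2}(\Xi/s)^{1/2}$. Both cases give (11).

**Proof of part 1.** The Galerkin approximation $u_m$ of $u$ is supported in $Q_{m+C}$. Hence

$$\mathcal F(s)-\mathcal F_m(s)=(u-u_m)^T(Z+s\sigma)(u-u_m)\ge\lambda\,\Xi .$$

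Apply (11) and the Borel–Cantelli lemma.

**Proof of part 2.** Each $\omega_i$ enters $Z+s\sigma$ through a rank-one term $\omega_i\ell_i\ell_i^T$. We have $e_i=(\ell_i^Tu)^2$ and $0\le\ell_i^T(Z+s\sigma)^{-1}\ell_i\le1/\omega_i$. By the Sherman–Morrison formula, $e_i$ changes by at most a factor $\lambda^{-4}$ as $\omega_i$ ranges over $[\lambda,\lambda^{-1}]$. Conditioning on the other coefficients gives

$$\operatorname{Cov}(\mathcal F(s),\omega_i)\le-\lambda^4\operatorname{Var}(\omega_i)\,\mathbb Ee_i .$$

The sum $Y=\sum_i(\omega_i-\mathbb E\omega_i)$ is independent of $\Phi$, and $\|Y\|_2\le Cm^{d/2}$. We may assume that $\Phi$ is square integrable. Then

$$Cm^{d/2}\|\mathcal F(s)-\Phi\|_2\ge|\operatorname{Cov}(\mathcal F(s),Y)|\ge c\,\mathbb E\,\Xi\ge c\,m^{-q-\kappa}.\qquad∎$$

## 5 Reflection bound

We prove Theorem 3. Close to the negative axis the Gauß error is mostly of algebraic size, so there (10) gives a relative bound. A maximum principle then carries this bound to the right half-plane.

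Put $\mathcal E=\mathcal F-\mathcal F_m$, $\widehat{\mathcal E}=\widehat{\mathcal F}_m-\mathcal F_m$ and $\delta=m^{-\gamma+45d\kappa}$. By (9), (10), Theorem 2 and the Borel–Cantelli lemma, almost surely for large $m$,

$$|\mathcal F-\mathcal V_m|+|\mathcal F-\widehat{\mathcal F}_m|\le\delta\ \text{ on }\Sigma_m\cap\{|s|\ge s_*\},\qquad\mathcal E(s_*)\ge c\,m^{-q-\kappa}.\tag{13}$$

The rest is deterministic and uniform in $s_0\in[m^{-2},m^{-2+\kappa}]$. Let $\beta=m^{-3\kappa}$ and $\mathcal I=[s_0/N,Ns_0]$. The constants $N\ge2$ and $\eta>0$ used below are fixed in Step 4.

**Step 1: the error formula.** Since $\mathcal E(s_*)>0$, there are $m$ Ritz values $\theta_j\ge0$. Let $P(x)=\prod_j(x-\theta_j)$. The function $(1-P(x)^2/P(-s)^2)/(x+s)$ is a polynomial of degree $2m-1$ in $x$, so

$$\mathcal E(s)=\frac1{P(-s)^2}\int\frac{P(x)^2\,d\mu(x)}{x+s}.\tag{14}$$

The same formula holds for $\widehat{\mathcal E}$, with the measure chosen by the algorithm. Taking the imaginary part of the integral gives

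$$|\mathcal E(s)|\ge|\Im s|\int\Big|\frac{P(x)}{P(-s)}\Big|^2\frac{d\mu(x)}{|x+s|^2}.\tag{15}$$

**Step 2: most points are far from the Ritz values.** The integral in (14) decreases in $s>0$, and $\mathcal E(s_*/2)\le C/s_*$. Hence

$$\sum_j\frac{s_*}{\theta_j+s_*}\le2\sum_j\log\frac{\theta_j+s_*}{\theta_j+s_*/2}\le\log\frac{\mathcal E(s_*/2)}{\mathcal E(s_*)}\le C\log m .$$

Treating $\theta_j\le2Ns_0$ and $\theta_j>2Ns_0$ separately, we also have

$$\int_{\mathcal I}\min\Big\{1,\frac{\beta x}{|x-\theta_j|}\Big\}dx\le\frac{C\beta s_0^2\log m}{\theta_j+s_*}.$$

The sum over $j$ is at most $Cs_0m^{-\kappa}\log^2m$. Therefore, outside a set of measure $o(s_0)$, every $x_0\in\mathcal I$ satisfies

$$\sum_j\frac{\beta x_0}{|x_0-\theta_j|}\le\frac1{10}.\tag{16}$$

**Step 3: most short intervals carry spectral mass.** Let $\rho(x)=\pi^{-1}\Im\mathcal V_m(-x-\mathrm i0)$. This is a real polynomial in $\sqrt x$ of degree less than $2J$.

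Let $\phi$ be rational, with no poles on $[0,\infty)$ and $\phi=O(|x|^{-J-1})$ at infinity. Partial fractions for the first integral and a keyhole contour for the second give

$$\int\phi\,d\mu-\int_0^\infty\phi\rho\,dx=\sum_{\text{poles of }\phi}\operatorname{Res}\ \phi(\zeta)(\mathcal F-\mathcal V_m)(-\zeta).\tag{17}$$

First take $t=m^{-2}\log^4m$ and $\phi=t^J(x+s_*)^{-1}(x+t)^{-J}$. By (13) and Cauchy's estimate the residues are $O(\delta)$. Hence

$$\int_{[0,t]}\frac{d\mu}{x+s_*}\le C\log m\,\max_{[0,t]}|\rho|+C\delta .$$

By Galerkin optimality, $\mathcal E(s_*)\le\int r^2(x+s_*)^{-1}d\mu$ for every polynomial $r$ of degree at most $m$ with $r(-s_*)=1$. The Chebyshev polynomial for $[t,\Lambda]$ shows that the left side above is at least $\mathcal E(s_*)-\delta$. Since $t/s_0\le\log^4m$ and $\rho$ has bounded degree, we conclude that

$$\mathcal R:=\max_{[0,s_0]}|\rho|\ge m^{-q-2\kappa},\qquad\delta=o(\mathcal R).$$

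Next let $x_0\in\mathcal I$ and $v=(x-x_0)/(\beta x_0)$. Use (17) with

$$\phi_0=(1+v^2)^{-J-3},\qquad\phi_1=(1-v^2)\phi_0 .$$

The discs of radius $\beta x_0/2$ about $-x_0\pm\mathrm i\beta x_0$ lie in the region of (13). Also $|\rho(x)-\rho(x_0)|\le C\mathcal R\beta(1+|v|)^{J+1}$. Consequently

$$\frac1{\beta x_0}\int\phi_i\,d\mu=k_i\rho(x_0)+O(\beta\mathcal R+\delta),\qquad k_i=\int_{\mathbb R}\phi_i\,dv>0 .$$

By the Remez inequality, $|\rho(x_0)|\ge c\mathcal R$ outside a subset of $\mathcal I$ of measure $\eta s_0$. At such points $\rho(x_0)>0$, because $\phi_0\ge0$. Since $\phi_1\le1_{|v|\le1}$, they satisfy

$$\mu\{|x-x_0|\le\beta x_0\}\ge c\,\beta x_0\mathcal R.\tag{18}$$

**Step 4: from the cut to the half-plane.** Call $s=-x_0e^{\pm\mathrm i\beta}$ good if $x_0\in\mathcal I$ satisfies (16) and (18). For good $s$ and $|x-x_0|\le\beta x_0$, we have $|x+s|\le2\beta x_0$, and (16) gives $|P(x)/P(-s)|\ge1/2$. By (15) and (18), $|\mathcal E(s)|\ge c\mathcal R$. Then (13) yields

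$$|\widehat{\mathcal E}/\mathcal E-1|\le\delta_1:=m^{-d/2+47d\kappa}\quad\text{at good points}.$$

In particular $\widehat{\mathcal E}\not\equiv0$. By (14), $\varrho=\widehat{\mathcal E}/\mathcal E$ is a quotient of two nonzero Stieltjes functions. It is therefore holomorphic off $(-\infty,0]$ and takes no value in $(-\infty,0]$. So

$$f=\frac{\sqrt\varrho-1}{\sqrt\varrho+1}$$

satisfies $|f|<1$, and $|f|\le\delta_1$ at good points.

Consider harmonic measure of the sector $|\arg s|<\pi-\beta$, seen from a point with $|s|=s_0$ and $\Re s\ge0$. On each boundary ray its density is at most $C\sqrt{s_0/x}\,(s_0+x)^{-1}$. Choose $N$ large and $\eta$ small, depending only on $\kappa$, so that the good points have harmonic measure at least $1-\kappa$ for large $m$.

The two-constants theorem gives $|f(s)|\le\delta_1^{1-\kappa}\le m^{-d/2+48d\kappa}$. Finally,

$$|\varrho(s)-1|=\frac{4|f(s)|}{|1-f(s)|^2}\le m^{-d/2+\varepsilon}$$

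for large $m$. ∎

## 6 Conclusion

An absorbing termination can accelerate the Lanczos method in diffusive and electromagnetic media that are heterogeneous everywhere. The mechanism is averaging over large volumes, and no continuity of the spectrum is needed. For nondegenerate single sources in a nonconstant medium, the gain $m^{-d/2}$ cannot be improved, because it is the relative size of the fluctuations of the unexplored medium.

The results are asymptotic. The constants are large, and we have neither tested the algorithm numerically nor analyzed the cost of its third step. Theorems 2 and 3 are proved only under (N). We do not know whether the two-parameter damper of [1] attains the same exponent.

## References

1. V. Druskin, J. Zimmerling, *A Krylov projection algorithm for large symmetric matrices with dense spectra*, arXiv:2504.06998.
2. J. Zimmerling, V. Druskin, V. Simoncini, *Monotonicity, bounds and acceleration of block Gauss and Gauss–Radau quadrature for computing $B^T\phi(A)B$*, J. Sci. Comput. (2025).
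3. J. Zimmerling, V. Druskin, *Adapting the Lanczos algorithm to matrices with almost continuous spectra*, arXiv:2602.11449.
4. G. Pinna, O. Lunt, C. von Keyserlingk, *Approximation theory for Green's functions via the Lanczos algorithm*, arXiv:2505.00089.
5. J. Lu, F. Otto, *Optimal artificial boundary condition for random elliptic media*, arXiv:1803.09593.
6. J. Lu, F. Otto, L. Wang, *Optimal artificial boundary conditions based on second-order correctors for three dimensional random elliptic media*, arXiv:2109.01616.
7. N. Clozeau, L. Wang, *Artificial boundary conditions for random elliptic systems with correlated coefficient field*, arXiv:2309.06798.
8. A. Gloria, J.-C. Mourrat, *Spectral measure and approximation of homogenized coefficients*, Probab. Theory Related Fields 154 (2012).
9. T. Bałaban, *Regularity and decay of lattice Green's functions*, Comm. Math. Phys. 89 (1983).
10. J. Fischer, D. Gallistl, D. Peterseim, *A priori error analysis of a numerical stochastic homogenization method*, SIAM J. Numer. Anal. 59 (2021).
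11. D. Marahrens, F. Otto, *Annealed estimates on the Green function*, Probab. Theory Related Fields 163 (2015), arXiv:1304.4408.
12. J.-M. Combes, L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys. 34 (1973).

## Appendix A. Estimates for the localized resolvent

### A.1 Proof of Lemma 1

For i.i.d. edge coefficients $a\in[\lambda,\lambda^{-1}]$ on $\mathbb Z^d$, $d\ge2$, let $\Pi_a=\nabla(\nabla^Ta\nabla)^{-1}\nabla^T$. This operator is bounded on $\ell^2$, and its kernel is the mixed second difference of the Green function. Theorem 1 and Lemma 1 of [11] give

$$\|\Pi_a(x,y)\|_n\le C_n(1+|x-y|)^{-d}\quad\text{for all }n<\infty.\tag{19}$$

Put $\Pi=\Pi_a$ in (D), and $\Pi=\operatorname{diag}(\sigma-\sigma\Pi_\sigma\sigma,\,I)$ in (M). Then $\Pi$ obeys (19), and for square-summable fields,

$$\Pi\tilde a\mathcal Dv=\mathcal Dv,\qquad\Pi f=0\ \text{ if }\mathcal D^Tf=0 .$$

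In (M), the first identity follows from $\Pi_\sigma\operatorname{curl}^T=0$. For the second, $\mathcal D^T(f_1,f_2)=0$ forces $f_2=0$ and $\operatorname{curl}f_1=0$. Then $f_1$ is a limit of gradients, so $\Pi_\sigma\sigma f_1=f_1$.

Let $\Gamma=\mathcal D(-\Delta)^{-1}$. Its kernel consists of first differences of the free lattice Green function, so it is $O((1+|x|)^{1-d})$. The operator $\Gamma\mathcal D^T$ is the orthogonal projection onto the closed range of $\mathcal D$, so $\Pi=\Pi\Gamma\mathcal D^T$. By (19),

$$\|(\Pi\Gamma)(x,y)\|_n\le C(1+|x-y|)^{1-d}\log(2+|x-y|).$$

Let $\chi$ be a cutoff with Lipschitz constant $1/L$ that equals $1$ on $x+Q_L$ and vanishes outside $x+Q_{2L}$. Applying these identities to $\chi u$ gives

$$u(x)=\Gamma^T\big(\chi\mathcal Du+[\mathcal D,\chi]u\big)(x),$$

$$\mathcal Du(x)=\Pi\tilde a[\mathcal D,\chi]u\,(x)+\Pi\Gamma\big(\chi Ku+[\mathcal D^T,\chi]\tilde a\mathcal Du\big)(x).$$

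The commutators are nearest-neighbor operators of size $O(1/L)$, and they vanish at distance less than $L$ from $x$. The hypothesis on $Ku$ therefore gives

$$U(x)\le\sum_y\mathcal N(x,y)(U(y)+M),\qquad0\le\mathcal N(x,y)\prec\mathsf n(x-y),$$

where $\mathsf n(x)=L^{-1}(1+|x|)^{1-d}1_{|x|\le3L}$. The same inequality holds at all points within $3(d-1)L$ of $x$. Iterating it $d$ times,

$$U(x)\le\|\mathcal N^d(x,\cdot)\|_{\ell^2}\|U\|_{\ell^2(Q)}+M\sum_{i=1}^d(\mathcal N^i1)(x).$$

Hölder's inequality gives $\mathcal N^i(x,y)\prec\mathsf n^{*i}(x-y)$. For $1\le r<d/(d-1)$ we have $\|\mathsf n\|_{\ell^r}\le CL^{d/r-d}$. Taking $r=1$ bounds the sum. Taking $1-1/r=1/(2d)$ in Young's inequality gives $\|\mathsf n^{*d}\|_{\ell^2}\le CL^{-d/2}$. Hence $U(x)\prec M$. ∎

### A.2 Proof of Lemma 2

The symbol of $S$ is at least $1/2$ at frequencies below $c/L$. So for $|z|\le c_0$ with $c_0$ small,

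$$\Re\langle u,(K+s\tilde\sigma+L^{-2}S^2)u\rangle\ge c\big(\|\mathcal Du\|_{\ell^2}^2+L^{-2}\|u\|_{\ell^2}^2\big).$$

This proves the claims about $H$.

We next use the Combes–Thomas argument [12]. Conjugate the operator by $e^\varphi$, where $\varphi$ is bounded with Lipschitz constant $\vartheta/L$. The form changes by at most $C\vartheta$ times the bracket above, so it stays coercive for small $\vartheta$.

Put $u_y=HS\delta_y$ and $U_y=|u_y|+L|\mathcal Du_y|$, where $\delta_y$ is the block unit vector at $y$. Since $\|S\delta_y\|_{\ell^2}\le CL^{-d/2}$, truncations of $\varphi=\vartheta|\cdot-y|/L$ give

$$\|e^{\vartheta|\cdot-y|/L}U_y\|_{\ell^2}\le CL^{2-d/2}.\tag{20}$$

We have $W(x,y)=L^{-2}Su_y(x)$ and $\psi(y)=u_y^T\tilde b$, so (4) follows.

Further, $Ku_y=S\delta_y-L^{-2}S^2u_y-s\tilde\sigma u_y$. By (20), Lemma 1 applies at any $x$ with $M=L^{2-d}e^{-\vartheta|x-y|/L}$. Thus

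$$U_y(x)\prec L^{2-d}e^{-\vartheta|x-y|/L}.\tag{21}$$

This proves the bound on $\psi$ in (5). For $\tilde\nu=1$ we again write $\tilde b$ as $\mathcal D^T$ of a finitely supported field.

Now resample one coefficient, located at $x'$, and mark the new quantities with a prime. The resolvent identity and (21) give

$$|(W'-W)(x,y)|=L^{-2}\big|(u_x')^T\big(K'-K+s(\tilde\sigma'-\tilde\sigma)\big)u_y\big|\prec L^{-2d}e^{-\vartheta(|x-x'|+|y-x'|)/L}.$$

For a bounded function $Y$ of independent variables, Burkholder's and Minkowski's inequalities give

$$\|Y-\mathbb EY\|_n^2\le C_n\sum_i\|Y-Y^{(i)}\|_n^2,$$

where $Y^{(i)}$ has the $i$-th variable resampled. Summing over $x'$ proves the first bound in (5). ∎

## Appendix B. Proof of Lemma 3

**The symbol.** Let $\Theta(\xi,z)$ be the symbol of $I-\overline W$ at frequency $\xi/L$, for $\xi\in[-\pi L,\pi L]^d$. By (4), it is analytic and bounded for $|\Im\xi|\le c$ and $|z|\le c_0$, uniformly in $L$.

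For real $z\ge0$, the operator $K+s\tilde\sigma$ lies between $\lambda(-\Delta+s)$ and $\lambda^{-1}(-\Delta+s)$. Inversion reverses operator inequalities and expectation preserves them. Hence the Hermitian matrix $\Theta$ lies between the two scalars

$$\frac{\lambda^{\pm1}(|\xi|_L^2+z)}{\lambda^{\pm1}(|\xi|_L^2+z)+\widehat S(\xi/L)^2},\qquad|\xi|_L^2=4L^2\sum_i\sin^2\frac{\xi_i}{2L}.$$

It follows that

$$c\min\{1,|\xi|^2+z\}\le\Theta(\xi,z)\le C(|\xi|^2+z).\tag{22}$$

Put $R=(|\xi|^2+|z|)^{1/2}$. By (22), the Taylor expansion at the origin has the form

$$\Theta=\Theta_0+O(R^3),\qquad\Theta_0=\Theta_1(\xi)+z\Theta_2 .$$

Here $\Theta_1$ is quadratic. For real $\xi$, the matrices $\Theta_1(\xi)\ge c|\xi|^2$ and $\Theta_2\ge c$ are Hermitian.

Let $\mathcal U$ be the set of $(\xi,z)\ne0$, with $\xi$ real, such that $|\arg z|\le\pi-\alpha$ or $|z|\le c_2|\xi|^2$. For small $c_2$, the numerical range gives $|\Theta_0^{-1}|\le C/(\alpha R^2)$ on $\mathcal U$. For complex $\tau$ with $|\tau|R$ small,

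$$\tau^{-2}\Theta(\tau\xi,\tau^2z)=\Theta_0(\xi,z)+O(|\tau|R^3).$$

So the inverse of the left side is also bounded by $C/(\alpha R^2)$ when $(\xi,z)\in\mathcal U$ and $|\tau|R\le\tau_0:=c\alpha$.

Set $r=\tau_0/4$ and $z_1=c_2r^2$, and define $c_1$ by $c_1\alpha^2=z_1/2$. For $|\xi|\le r$ and $z\in\mathcal S_\alpha$, the choice $\tau=1$ gives $|\Theta^{-1}|\le C/(\alpha|z|)$. For $|\xi|\ge r$, use (22) and $\Theta(\xi,z)=\Theta(\xi,0)+O(|z|)$. If $c_2$ is small, they show that $\Theta^{-1}$ is analytic and $O(r^{-2})$ in the whole disc $|z|\le z_1$. This proves the first assertion of the lemma.

**The integral.** Let $\Psi(\xi,z)$ be $L^{-2-d/2}$ times the Fourier transform of $\psi$ at $\xi/L$. By (4), it is analytic and bounded on the same complex domain as $\Theta$. We have

$$\mathcal G^\flat=\tilde b^TH\tilde b+\frac{L^2}{(2\pi)^d}\int_{[-\pi L,\pi L]^d}\Upsilon\,d\xi,\qquad\Upsilon=\Psi(-\xi,z)^T\Theta(\xi,z)^{-1}\Psi(\xi,z).$$

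The first term and the contribution of $|\xi|\ge r$ are analytic and $O(\alpha^{-2}L^{d+2})$ for $|z|\le z_1$. Their Taylor polynomials approximate them with the stated accuracy.

For the remaining part, expand $\tau^2\Upsilon(\tau\xi,\tau^2z)=\sum_{j\ge0}\tau^j\Upsilon_j(\xi,z)$. The $\Upsilon_j$ are rational functions. On $\mathcal U$, uniqueness of the expansion and Cauchy's estimate give

$$\Upsilon_j(\tau\xi,\tau^2z)=\tau^{j-2}\Upsilon_j(\xi,z),\qquad|\Upsilon_j|\le C\alpha^{-1}\tau_0^{-j}R^{j-2}.$$

In our range $R\le\tau_0/2$, so the series converges at $\tau=1$.

Put $\zeta=2z/z_1$, $e=j+d-2$ and $I_j=\int_{|\xi|<r}\Upsilon_j\,d\xi$, where the ball is Euclidean. Euler's identity and the divergence theorem yield

$$2\zeta\frac{dI_j}{d\zeta}-eI_j=-r\int_{|\xi|=r}\Upsilon_j=\sum_{l\ge0}g_{jl}\zeta^l,\qquad|g_{jl}|\le C\alpha^{-1}2^{-j-l}.$$

The bound holds because the surface integral is analytic and $O(\alpha^{-1}2^{-j})$ for $|\zeta|\le2$. Solving this equation gives

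$$I_j=h_j\zeta^{e/2}+\sum_{2l\ne e}\frac{g_{jl}}{2l-e}\zeta^l+\tfrac12g_{j,e/2}\,\zeta^{e/2}\log\zeta,$$

where the last term occurs only for even $e$. At $\zeta=1$ we have $|I_j|\le C\alpha^{-1}2^{-j}$, so $|h_j|\le C\alpha^{-1}2^{-j}$.

The moduli of all coefficients in $\sum_jI_j$ therefore sum to at most $C/\alpha$. The terms with exponent less than $k$ belong to $V_k$, because $e=0$ occurs only for $d=2$. The other terms sum to at most $C\alpha^{-1}|\zeta|^{k-1}$ for $|\zeta|\le1$. This proves the second assertion. ∎
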